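# A Short Proof of the Convergence Rate for the Common Structure of Multiple Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

When several precision matrices are similar, their common part can be estimated at the rate of the pooled sample. Lee and Liu (2015) proved this for a joint estimator based on constrained $l_1$ minimization. In this article, we give a short and self-contained proof of their theorem, with the same tuning parameters and constants. One tail bound shows that the true matrices satisfy all the constraints. The estimation error is then a difference of two terms of the same form, and the constraints bound both. The argument removes one of the two assumptions on the unique structures. It also gives the estimation consistency of the joint estimator and, under a corrected signal condition, its selection consistency.

**Keywords:** common structure, constrained $l_1$ minimization, high dimension, joint estimation, precision matrix

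## 1. Introduction

Precision matrices enter discriminant analysis and encode the edges of Gaussian graphical models. When the dimension $p$ exceeds the sample size $n$, they cannot be estimated by inverting a sample covariance matrix. For one population, the CLIME method of Cai et al. (2011) instead selects an approximate inverse with the smallest $l_1$ norm. Its elementwise error is of order $(\log p/n)^{1/2}$. Rank-based and adaptive versions were studied by Xue and Zou (2012) and Cai et al. (2016b).

Data often come from $G$ related populations. Guo et al. (2011) and Danaher et al. (2014) link these populations through penalized likelihoods, while Lee and Liu (2015), Cai et al. (2016a) and Wang et al. (2017) use constrained minimization. The estimator of Lee and Liu, called JEMP, splits each precision matrix into a common and a unique part. Their main result, Theorem 2 of their paper, gives the rate $\{\log p/(nG)\}^{1/2}$ for the common part.

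The original proof is the only one we know. It takes two deviation bounds from Cai et al. (2011) and derives a third for the pooled covariance matrix. It then uses the similarity of the groups to show that the true matrices are feasible. Finally, it expands the error into six sums, four of which require the deviation bounds again.

In this article, we replace these steps by an argument that involves only the residuals appearing in the constraints. A single lemma gives feasibility for the individual and the pooled constraints, whether or not the groups are similar. After that, no further probability is needed, and Hölder's inequality takes the place of the six sums. No result from the papers above is assumed.

Section 2 recalls the estimator. Section 3 states the results and relates the argument to earlier work. Appendix A contains the complete proofs.

## 2. Methodology

For $g=1,\ldots,G$, let $x_1^{(g)},\ldots,x_n^{(g)}$ be independent copies of a random vector $x^{(g)}\in\mathcal R^p$, $p\ge2$. Its mean is $\mu^{(g)}$, its covariance matrix is $\Sigma_0^{(g)}$, and its precision matrix is $\Omega_0^{(g)}=(\omega_{ij,0}^{(g)})=(\Sigma_0^{(g)})^{-1}$. As in the proofs of Lee and Liu (2015), the $G$ samples are independent, and
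$$\hat\Sigma^{(g)}=\frac1n\sum_{k=1}^n(x_k^{(g)}-\bar x^{(g)})(x_k^{(g)}-\bar x^{(g)})^{\mathrm T},$$
where $\bar x^{(g)}$ is the sample mean. We write $|\cdot|_1$ for the vector $l_1$ norm and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. For a matrix $X$, let $\|X\|_1=\sum_{ij}|x_{ij}|$ and $\|X\|_{L_1}=\max_j\sum_i|x_{ij}|$. The $j$th column of the identity matrix $I$ is $e_j$.

The common and unique structures are
$$M_0=\frac1G\sum_{g=1}^G\Omega_0^{(g)},\qquad R_0^{(g)}=\Omega_0^{(g)}-M_0 .$$
Given a candidate $\{M,R^{(1)},\ldots,R^{(G)}\}$, call $Z^{(g)}=\hat\Sigma^{(g)}(M+R^{(g)})-I$ its *residuals*. JEMP takes a solution $\{\hat M,\hat R^{(1)},\ldots,\hat R^{(G)}\}$ of
$$\min\Big\{\|M\|_1+\nu\sum_{g=1}^G\|R^{(g)}\|_1\Big\}\quad\text{s.t.}\quad\Big|\frac1G\sum_{g=1}^GZ^{(g)}\Big|_\infty\le\lambda_1,\quad\max_g|Z^{(g)}|_\infty\le\lambda_2,\quad\sum_{g=1}^GR^{(g)}=0.\tag{1}$$

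Put $\hat\Omega_1^{(g)}=(\hat\omega_{ij,1}^{(g)})=\hat M+\hat R^{(g)}$. The final entry $\hat\omega_{ij}^{(g)}$ equals $\hat\omega_{ij,1}^{(g)}$ if $\sum_{g'}|\hat\omega_{ij,1}^{(g')}|\le\sum_{g'}|\hat\omega_{ji,1}^{(g')}|$, and equals $\hat\omega_{ji,1}^{(g)}$ otherwise.

## 3. Theoretical Properties

We keep the setting and the theorem numbering of Lee and Liu (2015). Throughout, each $\Omega_0^{(g)}$ is positive definite with $\|\Omega_0^{(g)}\|_{L_1}\le C_M$. Hence $\|M_0\|_{L_1}\le C_M$ as well.

**Condition 1** *For some $0<\eta<1/4$ and $K<\infty$, we have $G\log p/n\le\eta$ and $E[\exp\{t(x_i^{(g)}-\mu_i^{(g)})^2\}]\le K$ for all $i$, $g$ and $|t|\le\eta$.*

Fix $\tau>0$ and let $C_0=2\eta^{-2}(2+\tau+\eta^{-1}e^2K^2)^2$. Each theorem asserts that, with the stated probability, (1) has a solution and every solution satisfies the conclusion.

**Theorem 1** *Under Condition 1, take $\nu=G^{-1}$ and $\lambda_1=\lambda_2=3C_MC_0(\log p/n)^{1/2}$. With probability at least $1-3Gp^{-\tau}$,*
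$$\max_{ij}\frac1G\sum_{g=1}^G|\hat\omega_{ij}^{(g)}-\omega_{ij,0}^{(g)}|<6C_M^2C_0\Big(\frac{\log p}{n}\Big)^{1/2}.$$

This is the rate available from one sample. The main theorem shows the gain from pooling.

**Theorem 2** *Under Condition 1, suppose that $\sum_{g=1}^G\|R_0^{(g)}\|_{L_1}\le C_RG^{1/2}$. Take $\nu=G^{-1/2}$, $\lambda_1=(C_M+C_R)C_0\{\log p/(nG)\}^{1/2}$ and $\lambda_2=C_MC_0(\log p/n)^{1/2}$. With probability at least $1-2(1+2G)p^{-\tau}$,*
$$|\hat M-M_0|_\infty\le C_0(2C_M^2+4C_MC_R+C_R^2)\Big(\frac{\log p}{nG}\Big)^{1/2}.$$

These statements contain the original ones, whose probability bounds are $1-4Gp^{-\tau}$ and $1-2(1+3G)p^{-\tau}$. The original Theorem 2 also assumes $\|R_0^{(g)}\|_{L_1}\le C_R$ for every $g$, which we do not need. Moreover, our proof applies to every $\lambda_1\ge G^{-1/2}\lambda_2$. The choice $\lambda_1=G^{-1/2}\lambda_2$ requires no knowledge of $C_R$, and by (5) below it lowers the constant to $2C_0C_M(C_M+C_R)$.

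The proof rests on the identity
$$\hat\Omega_1^{(g)}-\Omega_0^{(g)}=\Omega_0^{(g)}\hat Z^{(g)}-(Z_0^{(g)})^{\mathrm T}\hat\Omega_1^{(g)},\tag{2}$$
where $\hat Z^{(g)}=\hat\Sigma^{(g)}\hat\Omega_1^{(g)}-I$ and $Z_0^{(g)}=\hat\Sigma^{(g)}\Omega_0^{(g)}-I$ are the residuals of the estimator and of the truth. It holds because $\hat\Sigma^{(g)}$ and $\Omega_0^{(g)}$ are symmetric, so that the two triple products cancel. Once the truth is feasible, each term pairs one feasible point with the residuals of the other. The same inequality therefore bounds both.

The ingredients have precedents. Splittings such as (2) are standard for CLIME (see Cai et al., 2011; Xue and Zou, 2012). Indeed, (2) is a rewriting of the splitting in display (11) of Lee and Liu (2015), who expand it further. Cai et al. (2016b, Lemma 1) bound the true residual directly for one Gaussian sample. The columnwise comparison (4) below is due to Cai et al. (2011, Lemma 1), and our Lemma 4 is the classical Chernoff argument, also used there and by Lee and Liu. Our contribution is to pool the true residuals in place of the covariance matrices, and to observe that the constraints of (1) then control both terms of (2).

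For model selection, use the tuning of Theorem 1 and a threshold $\delta_n\ge2C_MG\lambda_2$. Let
$$\mathcal S_0=\{(i,j,g):\omega_{ij,0}^{(g)}\ne0\},\qquad\hat{\mathcal S}=\{(i,j,g):|\hat\omega_{ij}^{(g)}|\ge\delta_n\}.$$

**Theorem 3** *Under Condition 1, if $|\omega_{ij,0}^{(g)}|>2\delta_n$ for all $(i,j,g)\in\mathcal S_0$, then $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_0)\ge1-3Gp^{-\tau}$.*

Lee and Liu state this signal condition for the sum $\sum_g|\omega_{ij,0}^{(g)}|$, although their proof uses it for each entry. An example at the end of Appendix A shows that the summed condition is not sufficient. This correction does not affect Theorems 1 and 2.

## Appendix A.

Since $\hat\Sigma^{(g)}$ is unchanged by translation, assume $\mu^{(g)}=0$. Put
$$s_h=\{\log p/(nh)\}^{1/2},\qquad B=(2+\tau+2K)/\eta .$$
Condition 1 forces $K\ge1$, so $B+B^2<2B^2\le C_0$.

**Lemma 4** *Let $\xi_1,\ldots,\xi_N$ be independent with $Ee^{\eta|\xi_k|}\le2K$, and suppose that $s=(\log p/N)^{1/2}\le1$. Then*
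$$\mathrm{pr}\Big\{\Big|\frac1N\sum_{k=1}^N(\xi_k-E\xi_k)\Big|>Bs\Big\}\le2p^{-\tau-2}.$$

**Proof** The exponential series gives $e^{su}\le1+su+s^2e^{|u|}$ for all real $u$. Hence $Ee^{s\eta\xi_k}\le\exp(s\eta E\xi_k+2Ks^2)$. By independence and Markov's inequality, the upper tail has probability at most $\exp\{(2K-\eta B)Ns^2\}=p^{-\tau-2}$. The same applies to the variables $-\xi_k$. ■

**Lemma 5** *Under Condition 1, fix a set $H$ of $h\ge1$ groups. With probability at least $1-(2+h)p^{-\tau}$,*
$$\Big|\frac1h\sum_{g\in H}Z_0^{(g)}\Big|_\infty<C_MC_0s_h.$$

**Proof** We have
$$\frac1h\sum_{g\in H}Z_0^{(g)}=\frac1{nh}\sum_{g\in H}\sum_{k=1}^n\big(x_k^{(g)}x_k^{(g)\mathrm T}\Omega_0^{(g)}-I\big)-\frac1h\sum_{g\in H}\bar x^{(g)}\bar x^{(g)\mathrm T}\Omega_0^{(g)},\tag{3}$$
and each term of the double sum has mean zero. Dropping the indices $g$ and $k$, let $\xi$ be the $(i,j)$ entry of $xx^{\mathrm T}\Omega_0/C_M$. Then $|\xi|\le\sum_lw_l(x_i^2+x_l^2)/2$, where the weights $w_l=|\omega_{lj,0}|/|\Omega_0e_j|_1$ sum to one. By convexity, $Ee^{\eta|\xi|}\le K$. Also $Ee^{\eta|x_i|}\le e^\eta K\le2K$, since $|x_i|\le1+x_i^2$.

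Apply Lemma 4 with $N=nh$ to the variables $\xi$ for each of the $p^2$ pairs $(i,j)$, and with $N=n$ to each of the $hp$ coordinates of the sample means. Outside an event of probability at most $2(p^2+hp)p^{-\tau-2}\le(2+h)p^{-\tau}$, every entry of (3) is at most $C_M(Bs_h+B^2s_1^2)$ in absolute value. The claim follows because $s_1^2=s_h(h\log p/n)^{1/2}\le s_h$ and $B+B^2<C_0$. ■

Let $m_{j,0}$, $r_{j,0}^{(g)}$, $\hat m_j$ and $\hat r_j^{(g)}$ be the $j$th columns of $M_0$, $R_0^{(g)}$, $\hat M$ and $\hat R^{(g)}$. Suppose that the truth is feasible. Then (1) minimizes a norm over a nonempty closed set, so it has a solution. The constraints act on each column index separately, so replacing the $j$th columns of a solution by the true ones preserves feasibility. Therefore
$$|\hat m_j|_1+\nu\sum_g|\hat r_j^{(g)}|_1\le|m_{j,0}|_1+\nu\sum_g|r_{j,0}^{(g)}|_1.\tag{4}$$

**Proof [Proof of Theorem 1]** Apply Lemma 5 to each single group. With probability at least $1-3Gp^{-\tau}$, we have $\rho:=\max_g|Z_0^{(g)}|_\infty<\lambda_2/3$, so the truth is feasible. Since $|r_{j,0}^{(g)}|_1\le2C_M$, (4) gives $G^{-1}\sum_g|\hat\Omega_1^{(g)}e_j|_1\le3C_M$. By (2), for all $i$ and $j$,
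$$\frac1G\sum_g|\hat\omega_{ij,1}^{(g)}-\omega_{ij,0}^{(g)}|\le C_M\lambda_2+3C_M\rho<2C_M\lambda_2 .$$
The final estimator makes the same choice between $(i,j)$ and $(j,i)$ in every group, and each $\Omega_0^{(g)}$ is symmetric. It thus satisfies the same bound. ■

**Proof [Proof of Theorem 2]** Apply Lemma 5 to each single group and to the set of all groups. Since $\lambda_2=C_MC_0s_1$ and $\lambda_1\ge\nu\lambda_2=C_MC_0s_G$, the truth is feasible with probability at least $1-(2+4G)p^{-\tau}$. We work on this event.

Let $z^{(1)},\ldots,z^{(G)}$ be the columns with a given index in the residuals of any feasible point. For arbitrary vectors $m,r^{(1)},\ldots,r^{(G)}$, Hölder's inequality and the constraints give
$$\Big|\frac1G\sum_g(m+r^{(g)})^{\mathrm T}z^{(g)}\Big|\le\lambda_1|m|_1+\frac{\lambda_2}G\sum_g|r^{(g)}|_1 .$$
The unique parts sum to zero, so averaging (2) over $g$ yields
$$(\hat M-M_0)_{ij}=\frac1G\sum_g(m_{i,0}+r_{i,0}^{(g)})^{\mathrm T}\hat Z^{(g)}e_j-\frac1G\sum_g(\hat m_j+\hat r_j^{(g)})^{\mathrm T}Z_0^{(g)}e_i .$$
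Apply the preceding inequality to both averages. The first is at most $\lambda_1C_M+\nu\lambda_2C_R$ in absolute value. Since $\lambda_2/G\le\nu\lambda_1$, the second is at most $\lambda_1$ times the left side of (4), and hence at most $\lambda_1(C_M+C_R)$. Thus
$$|\hat M-M_0|_\infty\le(2C_M+C_R)\lambda_1+C_R\nu\lambda_2.\tag{5}$$
Substituting $\lambda_1=(C_M+C_R)C_0s_G$ and $\nu\lambda_2=C_MC_0s_G$ gives the stated bound. ■

**Proof [Proof of Theorem 3]** On the event of Theorem 1, every entry satisfies $|\hat\omega_{ij}^{(g)}-\omega_{ij,0}^{(g)}|<2C_MG\lambda_2\le\delta_n$. Hence $|\hat\omega_{ij}^{(g)}|<\delta_n$ outside $\mathcal S_0$, and $|\hat\omega_{ij}^{(g)}|>\delta_n$ on $\mathcal S_0$. ■

**Example.** To see that the summed signal condition is not sufficient, take $G=2$, $C_M=3/2$, $\eta=1/8$, $K=2$ and $\delta_n=4C_MG\lambda_2$. Fix $p$ with $p^\tau>14$, and take $n$ so large that $2\log p/n\le\eta$ and $\delta_n<1/4$. Let the data be Gaussian with
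$$\Omega_0^{(g)}=I+t_g(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}),\qquad t_1=1/2,\quad t_2=\delta_n/2 .$$
All variances are at most $4/3$, so Condition 1 holds. Every nonzero sum $\sum_g|\omega_{ij,0}^{(g)}|$ exceeds $1/2>2\delta_n$. On the event of Theorem 1, however, $|\hat\omega_{12}^{(2)}|<t_2+2C_MG\lambda_2=\delta_n$, so this nonzero entry is missed. Thus $\mathrm{pr}(\hat{\mathcal S}=\mathcal S_0)\le6p^{-\tau}$, which is below the bound $1-4Gp^{-\tau}$ in the original statement.
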